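# Polynomial Branch and Bound for Most Capacities of a Random Knapsack Problem with Locally Bounded, Minor-Free Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

The precedence-constrained knapsack problem (PCKP) extends the capacitated subtree of a tree problem to acyclic digraphs. We consider digraphs on $n$ nodes that exclude a fixed minor, such as planar ones, and are locally bounded: each node has boundedly many ancestors or boundedly many descendants. Profits and demands are independent and uniform on arbitrarily chosen intervals, of length at least a constant, within $[0,1]$ and $[1,D]$, respectively.

We first show that the critical block, the set on which the linear programming solution is fractional, is small for most capacities. We then prove that, for all but an expected fraction $O((\log\log n)^{-1/4})$ of the capacities, the integrality gap is at most $(\ln n)^3/n$ and best-bound branch and bound creates at most $n^4$ subproblems, whichever fractional variables it branches on. Finally, we give locally bounded graphs that can be cut into small pieces almost as cheaply as planar graphs, on which branch and bound needs $\exp(n^{\Omega(1)})$ subproblems for a constant fraction of the capacities, with probability at least $0.9$.

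## 1. Introduction

Let each node $v$ of an acyclic digraph carry a profit $c_v$ and a demand $d_v$. The precedence-constrained knapsack problem (PCKP) asks for a most profitable set of nodes that contains all predecessors of its members and has total demand at most $H$.

On a rooted tree this is the capacitated subtree of a tree problem (CSTP), which selects the subscribers of one concentrator in a local access network. More general graphs appear as soon as a subscriber depends on two facilities that it shares with different neighbours. PCKP has a pseudo-polynomial dynamic programming (DP) algorithm on trees, but is strongly NP-hard in general (see Johnson and Niemi [15]).

Cho and Kim [9] defined the *critical item* of CSTP and showed that the linear programming (LP) solution is fractional only on one subtree, rooted at that item. Their branch-and-bound (B&B) algorithm, built on this bound, was much faster than DP on random instances. This raises two questions. Under which precedence structures is the fractional part small? And when does the LP bound alone keep the search short?

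Positive answers are known when there are no precedence constraints. Lueker [16] bounded the expected integrality gap of the random knapsack problem by $O(\log^2n/n)$. Dey, Dubey and Molinaro [10] proved that best-bound B&B is polynomial, with good probability, on random packing problems with a fixed number of rows. Borst, Dadush and Mikulincer [8] extended this to further distributions and to high probability. For random two-stage packing problems, Dey, Molinaro and Xu [11] obtained quasi-polynomial branch-and-price trees.

Beier and Vöcking [6] turn pseudo-polynomial algorithms into polynomial ones for perturbed data, which covers trees. We know of no pseudo-polynomial algorithm for planar PCKP, even with two levels.

In this paper we prove that ordinary B&B is polynomial on randomly perturbed PCKP for most capacities, provided that the graph excludes a fixed minor and each node has boundedly many ancestors or boundedly many descendants (Theorem 2). The graph and the unperturbed data are chosen by an adversary, and the noise may have any constant size. The bound is $n^4$ subproblems, and its exponent depends neither on the excluded minor nor on the noise. Degrees are unrestricted, so all planar two-level problems and all CSTPs of bounded depth are included.

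The main step is Theorem 1, which shows that the fractional part is usually small. On a rooted tree, only one block of the LP solution can cross the boundary of a complete subtree. In a planar graph many blocks can cross the boundary of a region. Moreover, a region of $b$ nodes has random surplus of order $\sqrt b$, and its boundary can transmit an amount of the same order. This comparison is inconclusive at any single scale, and we obtain the result by combining many scales.

The same competition underlies the rounding of phase transitions by disorder in two dimensions, predicted by Imry and Ma [14] and proved for lattice models by Aizenman and Wehr [1]. Our graphs have no symmetry, and we need a bound on block sizes, so we give a direct proof. Its multiscale test function is in the spirit of the matching lower bound of Ajtai, Komlós and Tusnády [2].

Section 2 states the problem and the assumptions. Section 3 defines the critical block, and Section 4 bounds its size. Section 5 analyses B&B. Section 6 gives an example showing that the assumption on minors cannot be dropped, and Section 7 concludes.

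## 2. Problem Formulation

Let $G=(V,E)$ be an acyclic digraph with $n$ nodes and no parallel arcs. If there is a directed path from $u$ to $v$, possibly of length zero, then $u$ is an *ancestor* of $v$ and $v$ is a *descendant* of $u$. A *closure* is a set containing all ancestors of its members. Adjacency, connectedness and minors refer to the underlying undirected graph. We write $c(S)=\sum_{v\in S}c_v$, and similarly for other vectors.

The problem is

$$\max\ \sum_{v}c_vx_v \tag{2.1}$$

$$\text{(PCKP)}\qquad\text{s.t.}\quad x_u\ge x_v,\quad (u,v)\in E, \tag{2.2}$$

$$\sum_v d_vx_v\le H,\qquad x\in\{0,1\}^V. \tag{2.3}$$

Let $Z(H)$ be its optimal value and $Z_{LP}(H)$ that of its LP relaxation. We fix constants $h,A,D$ and $\sigma>0$, and assume the following.

- **(A1)** $G$ has no $K_h$ minor. Planar graphs satisfy this with $h=5$.
- **(A2)** Each node has at most $A$ ancestors or at most $A$ descendants.
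- **(A3)** All profits and demands are independent. Each $c_v$ is uniform on a subinterval of $[0,1]$, and each $d_v$ on a subinterval of $[1,D]$. These intervals have length at least $\sigma$ and are otherwise arbitrary.

Until Section 6, constants in $O(\cdot)$ depend only on $h,A,D,\sigma$, and $n$ is sufficiently large. By Mader [17], (A1) implies $|E|=O(n)$.

For a multiplier $\lambda\ge0$ put $w=c-\lambda d$, and let $f(\lambda)$ be the maximum of $w(S)$ over all closures. The *slack* of a closure is $\Delta_\lambda(S)=f(\lambda)-w(S)$. Let $N_\lambda(t)$ be the number of closures of slack at most $t$. Every closure satisfies

$$c(S)=f(\lambda)+\lambda H-\Delta_\lambda(S)-\lambda\,(H-d(S)). \tag{2.4}$$

A vector $x\in[0,1]^V$ satisfying (2.2) is the average, over $y\in(0,1)$, of the incidence vectors of its *level closures* $\{v:x_v>y\}$. Hence $Z_{LP}(H)\le f(\lambda)+\lambda H$.

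## 3. Critical Block and Upper Bound

We use the standard description of the parametric closure problem by isotonic regression. Let $\mathcal K\subseteq\mathbb R^V$ be the cone defined by (2.2). Let $r$ minimize $\sum_v d_v(r_v-c_v/d_v)^2$ over $\mathcal K$, and put $e_v=c_v-r_vd_v$.

**Definition 1.** The maximal sets on which $r$ is constant are the *blocks*. List them as $B_1,B_2,\dots$ in decreasing order of $r$. Put $S_0=\emptyset$ and $S_i=B_1\cup\dots\cup B_i$. The block $B_i$ is *critical* for $H$ if $d(S_{i-1})\le H<d(S_i)$. The block containing $v$ is denoted by $B(v)$.

**Lemma 1.**

*(i) Every closure has $e(S)\le0$, and $e(V)=0$. Moreover, $r_v=c(B(v))/d(B(v))\in[0,1]$.*

*(ii) The closure $S(\lambda)=\{v:r_v>\lambda\}$ has slack zero at $\lambda$.*

*(iii) As a function of one profit $c_u$, the vector $r$ is continuous and piecewise linear. Except at finitely many points, $\partial r_v/\partial c_u$ equals $1/d(B(u))$ for $v\in B(u)$, and zero for all other $v$.*

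**Proof:** The optimality conditions are $e\cdot y\le0$ for all $y\in\mathcal K$, and $e\cdot r=0$. Incidence vectors of closures and all constant vectors lie in $\mathcal K$, which gives the first two claims.

The vector $r$ is a constant plus a positive combination of the incidence vectors of the sets $S_i\ne V$. Thus $e(S_i)=0$ for every $i$, and so $e(B_i)=0$. This proves (i).

Part (ii) follows from $w(S)=e(S)+\sum_{v\in S}d_v(r_v-\lambda)$.

Projection onto a polyhedral cone is continuous and piecewise linear. The partition into blocks therefore changes at only finitely many values of $c_u$, and (iii) follows from (i). □

If $B_i$ is critical, both $S_{i-1}$ and $S_i$ have slack zero at the ratio of $B_i$. Their convex combination with demand $H$ is therefore an optimal LP solution. On a tree with generic data, the root of $B_i$ is the critical item of [9].

**Lemma 2.** *Under (A2), there are numbers $F_{uv}\ge0$, $(u,v)\in E$, whose sum over the arcs incident with any one node is at most $2AD$, such that*

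$$\sum_v e_vg_v=\sum_{(u,v)\in E}F_{uv}\,(g_v-g_u)\qquad\text{for all }g\in\mathbb R^V.$$

**Proof:** Regard $e_v$ as a supply, and allow unlimited flow from each node to its predecessors. The sets that no flow can leave are the closures. By Lemma 1(i) and the max-flow min-cut theorem, a flow $F$ with these supplies exists. This gives the identity.

Decompose $F$ into paths from nodes with $e_v>0$ to nodes with $e_v<0$. A path through a node starts at one of its descendants and ends at one of its ancestors. Since $-D\le e_v\le1$ for all $v$, these paths carry at most $AD$ in total. Each uses at most two arcs incident with the node. □

## 4. Size of the Critical Block

We need separators with node costs. The planar case of the next lemma is due to Djidjev [12]. Our proof adapts the argument of Alon, Seymour and Thomas [3]. Unmarked norms are Euclidean.

**Lemma 3.** *Let a graph have no $K_h$ minor, and let $y\ge0$ be node costs. There is a set $X$ with $y(X)\le h^2\|y\|$ whose deletion leaves no component with more than half of the nodes.*

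**Proof:** We may assume $\|y\|=1$. Suppose that the lemma fails. Then, for each $X$ with $y(X)\le h^2$, deleting $X$ leaves a unique component $\beta(X)$ with more than half of the nodes.

Write $\partial B$ for the set of nodes outside $B$ that are adjacent to $B$. A *system* consists of disjoint nonempty connected sets $B,C_1,\dots,C_k$ such that

- $B$ has more than half of the nodes,
- the $C_i$ are pairwise adjacent and cover $\partial B$, and
- $y(\partial B\cap C_i)\le h$ for each $i$.

Necessarily $k\le h-1$, so $y(\partial B)\le h^2-h$. The set $\beta(\emptyset)$ alone is a system. Choose a system with $|B|$ smallest, and discard each $C_i$ that is not adjacent to $B$.

For $v\in B$, let $\ell_i(v)$ be the least cost of a path in $B$ from a neighbour of $C_i$ to $v$, counting both ends. For $s$ uniform on $[0,1]$, the set

$$X_i=\{v\in B:\ \ell_i(v)-y_v\le s<\ell_i(v)\}$$

has expected cost at most $\sum_v y_v^2=1$. For each $i$, fix an $s$ with $y(X_i)\le1$. No edge joins $\{v:\ell_i(v)\le s\}$ to $\{v:\ell_i(v)-y_v>s\}$. So $B_i'=\beta(\partial B\cup X_i)\subseteq B$ lies in one of these two sets.

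Suppose that some $B_i'$ lies in the second set. Then it is not adjacent to $C_i$. Move into $C_i$ every component of $B\setminus B_i'$ that is adjacent to $C_i$. There is at least one such component. The rest of $B$ is connected and contains $B_i'$, and its neighbours in the enlarged $C_i$ lie in $X_i$. This is a system with smaller $|B|$, a contradiction.

Hence every $B_i'$ lies in the first set. Take a node $z\in\beta(\partial B\cup X_1\cup\dots\cup X_k)$. It belongs to every $B_i'$, so $\ell_i(z)\le1$ for all $i$. The node $z$ and the corresponding paths form a connected set $T\subseteq B$ with $y(T)\le h$ that is adjacent to every $C_i$. Then $\beta(\partial B\cup T),C_1,\dots,C_k,T$ is a system with smaller $|B|$, again a contradiction. □

**Lemma 4.** *Under (A1), for every $b\ge1$ there is a random set $X$ such that all components of $G-X$ have at most $b$ nodes, and*

$$\sum_v\Pr(v\in X)^2\le 16h^4n/b .$$

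**Proof:** Given costs $y$, apply Lemma 3 repeatedly to components with more than $b$ nodes. The components that are split while their size is in $(2^jb,2^{j+1}b]$ are disjoint, so there are at most $n/(2^jb)$ of them. By Cauchy–Schwarz, splitting them costs at most $h^2\|y\|\sqrt{n/(2^jb)}$. Summing over $j\ge0$ gives a set $X$ that leaves components of the required size and has $y(X)\le4h^2\|y\|\sqrt{n/b}$.

Let $p$ be the point of least norm in the convex hull of the incidence vectors of all sets that leave components of at most $b$ nodes. Then $\|p\|^2\le p(X)$ for each such set $X$. Taking $y=p$ gives $\|p\|\le4h^2\sqrt{n/b}$. The convex combination representing $p$ is the required distribution. □

**Theorem 1.** *Under (A1)–(A3), for every $W\ge2$, the expected number of nodes lying in blocks of more than $W$ nodes is $O(n(\log W)^{-1/4})$.*

**Proof:** We may assume that $W$ is large. Condition on the demands, and let $k$ be the largest integer with $2D\,4^k\le W$. Call $u$ *large* if $|B(u)|>W$.

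For $j=1,\dots,k$, take the random set $X_j$ of Lemma 4 with $b=4^j$, independently of the data, and let $p_j(v)=\Pr(v\in X_j)$. Partition $V$ into the components of $G-X_j$ and the singletons of $X_j$. Let $P_j(v,u)$ be the probability that $u$ and $v$ lie in the same part. Define

$$\xi_u=c_u-\mathbb Ec_u,\qquad g_v=\sum_{j=1}^k\sum_uP_j(v,u)\,\xi_u .$$

We bound $\mathbb E[e\cdot g]$ from both sides.

*Lower bound.* If $c_u$ is uniform on $[\alpha,\alpha']$, put $\psi_u=(c_u-\alpha)(\alpha'-c_u)/2$. For a fixed set $U\ni u$, integration by parts in $c_u$ and Lemma 1(iii) give

$$\mathbb E[\xi_u\,e(U)]=\mathbb E\left[\psi_u\left(1-\frac{d(U\cap B(u))}{d(B(u))}\right)\right].$$

The factor in parentheses is nonnegative. It is at least $1/2$ when $|U|\le4^k$ and $u$ is large.

The $j$th term of $e\cdot g$ is the average, over the $j$th partition, of $\sum_U\sum_{u\in U}\xi_ue(U)$, where $U$ runs over the parts. Therefore

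$$\mathbb E[e\cdot g]\ \ge\ \frac k2\sum_u\mathbb E\big[\psi_u\mathbf 1\{u\text{ is large}\}\big]. \tag{4.1}$$

*Upper bound.* Put $s_v=\sum_j4^jp_j(v)^2$. Lemma 4 gives $\sum_vs_v\le16h^4kn$.

Fix an arc $(u,v)$. Its ends lie in different parts of the $j$th partition with probability at most $q_j=p_j(u)+p_j(v)$. So the vector $a_j=P_j(u,\cdot)-P_j(v,\cdot)$ satisfies

$$\|a_j\|_\infty\le q_j,\qquad \|a_j\|_1\le2\cdot4^jq_j .$$

For $i\le j$ this gives $|a_i\cdot a_j|\le2\cdot2^{i-j}(2^iq_i)(2^jq_j)$. Since $\sum_i2^{-|i-j|}\le3$, we obtain

$$\Big\|\sum_ja_j\Big\|^2\le6\sum_j4^jq_j^2\le12(s_u+s_v).$$

The coordinates of $\xi$ are independent and centred, with variance at most $1/12$. Thus $\mathbb E(g_u-g_v)^2\le s_u+s_v$.

Assign each arc to an end with the larger value of $s$. Among the arcs assigned to $v$, the largest absolute difference of $g$ has expectation at most $\sqrt{2s_v\deg v}$. Lemma 2 and Cauchy–Schwarz now give

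$$\mathbb E[e\cdot g]\le2AD\sum_v\sqrt{2s_v\deg v}=O(n\sqrt k). \tag{4.2}$$

*Conclusion.* By (4.1) and (4.2), $\sum_u\mathbb E[\psi_u\mathbf 1\{u\text{ is large}\}]=O(n/\sqrt k)$. Also $\Pr(\psi_u\le x)\le8x/\sigma^2$ for $x>0$. The expected number of large nodes is therefore $O(n/(x\sqrt k)+nx)$. Take $x=k^{-1/4}$. □

## 5. A Branch-and-Bound Algorithm for PCKP

A subproblem is obtained by fixing some variables. We analyse the usual best-bound algorithm.

**Algorithm 1.**

```
begin
  open the subproblem with no variable fixed;
  repeat
    remove an open subproblem with the largest LP value;
    let x be any optimal solution of its LP;
    if x is integral then return x;
    choose any v with 0 < x_v < 1;
    create the subproblems with x_v = 0 and with x_v = 1;
    open those whose LP is feasible;
end
```

**Definition 2.** A capacity $H$ is *good* if there are $\lambda\ge0$, $t\le(\ln n)^3/n$ and a closure $S$ such that

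$$d(S)\le H,\qquad\Delta_\lambda(S)+\lambda(H-d(S))\le t,\qquad N_\lambda(t)\le n^{2.9}.$$

Otherwise $H$ is *bad*.

The next lemma uses the counting argument of [10].

**Lemma 5.** *If $H$ is good, then $Z_{LP}(H)-Z(H)\le(\ln n)^3/n$, and Algorithm 1 creates at most $n^4$ subproblems.*

**Proof:** By (2.4), $Z(H)\ge f(\lambda)+\lambda H-t$. This proves the first claim.

Whenever the algorithm branches, its LP solution satisfies $c\cdot x\ge Z(H)$, and hence $w\cdot x\ge f(\lambda)-t$. So some level closure of $x$ has slack at most $t$. This closure respects the fixings of the subproblem.

The subproblems whose fixings are respected by a given closure lie on one path of the search tree, and at most $n$ of them are branched on. Thus at most $2nN_\lambda(t)+1\le n^4$ subproblems are created. □

It remains to show that most capacities are good. We first need a way to fill the capacity almost exactly. The following Fourier argument is of the kind used for random partition problems (see Borgs, Chayes and Pittel [7], and [8]).

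**Lemma 6.** *Let $X_1,\dots,X_q$ be uniform on subintervals of $[0,\Lambda]$ of length at least $\beta$. Let $z$ be uniform on $\{0,1\}^q$, let $\tau$ be uniform on $[0,L]$, and suppose that all these variables are independent. For $0<\delta\le L\le\Lambda$, let $\pi$ be the probability that no $z'\in\{0,1\}^q$ satisfies*

$$0\le X\cdot z+\tau-X\cdot z'\le\delta .$$

*Then*

$$\pi^2=O\big(q\Lambda\,(L^2\beta^{-3}q^{-3/2}+0.55^q/\delta)\big).$$

**Proof:** Given $X$, let $\phi_a$ be the density of $X\cdot z$ plus an independent uniform variable on $[0,a]$. Failure occurs only where $\phi_\delta$ vanishes, so its conditional probability is at most $\|\phi_L-\phi_\delta\|_1$. Both densities are supported in $[0,(q+1)\Lambda]$. Hence

$$\pi^2\le(q+1)\Lambda\ \mathbb E\|\phi_L-\phi_\delta\|_2^2 .$$

Let $\chi_a$ be the characteristic function of the uniform law on $[0,a]$. By Plancherel's identity, the last expectation is a constant times

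$$\int|\chi_L(y)-\chi_\delta(y)|^2\prod_{j=1}^q\frac{1+\mathbb E\cos(yX_j)}2\,dy .$$

If the interval of $X_j$ has length $\ell\ge\beta$, then $|\mathbb E\cos(yX_j)|\le|\sin(y\ell/2)|/|y\ell/2|$.

For $|y|\ge20/\beta$, each factor of the product is therefore at most $0.55$. By Plancherel again, this range contributes $O(0.55^q/\delta)$.

For $|y|\le20/\beta$, each factor is at most $\exp(-\kappa\beta^2y^2)$ for an absolute constant $\kappa>0$. Also $|\chi_L(y)-\chi_\delta(y)|\le L|y|$. This range contributes $O(L^2\beta^{-3}q^{-3/2})$. □

We next show that, for a fixed multiplier, the closures of small slack are solutions of an ordinary knapsack problem with random items. That problem plays the role of the core of Balas and Zemel [4], studied for random knapsacks by Beier and Vöcking [5]. Set

$$\omega=(\ln n)^{1/120},\qquad\gamma=\omega^{-12},\qquad t_0=n^{-0.6},\qquad t_1=n^{-0.9},$$

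and fix $\lambda\in[\omega^{-4},2]$.

**Definition 3.** A *cube* $Q$ consists of disjoint sets $C_0,C_1,\dots,C_M$, with $M\ge0$, such that

- the *items* $C_1,\dots,C_M$ are nonempty, connected and pairwise nonadjacent, and
- the union of $C_0$ with any collection of items is a closure, called a *member* of $Q$.

The order of the items is immaterial. Let $v_j$ be the first node of $C_j$ in a fixed ordering of $V$. Let $J_j$ be the interval of those $y$ in the range of $d_{v_j}$ for which

$$s+\lambda y-w(C_j\setminus\{v_j\})$$

lies in the range of $c_{v_j}$ for all $|s|\le t_1$. The item $C_j$ is *usable* if $|C_j|\le1/\gamma$ and $J_j$ has length at least $\gamma/2$.

Let $\mathcal E(Q)$ be the event that the following three conditions hold.

- (a) $|w(C_j)|\le t_1$ for every item.
- (b) Whenever $w$ is altered only at $v_1,\dots,v_M$, in such a way that (a) holds, every closure of slack at most $t_1$ for the altered weights is a member of $Q$.
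- (c) $d_{v_j}\in J_j$ for every item.

**Lemma 7.** *The events $\mathcal E(Q)$ are disjoint. With probability $1-O(\omega^{-4})$, one of them occurs with $M\le n^{0.2}$ and at most $nt_1\omega^{-4}$ unusable items.*

*Given $\mathcal E(Q)$ and the data outside $\{v_1,\dots,v_M\}$, the pairs $(w(C_j),d_{v_j})$ are independent and uniform on $[-t_1,t_1]\times J_j$.*

**Proof:** Call a node *$t$-free* if two closures of slack at most $t$ differ on it. On $\mathcal E(Q)$, the items are the components of the set of $t_1$-free nodes, and $C_0$ is the intersection of the closures of slack at most $t_1$. So the events are disjoint.

Condition (b) and the intervals $J_j$ depend only on the data outside $\{v_1,\dots,v_M\}$. Given those data, the map $(c_{v_j},d_{v_j})\mapsto(w(C_j),d_{v_j})$ preserves area. Conditions (a) and (c) restrict this pair to $[-t_1,t_1]\times J_j$, which lies inside its support. This proves the last claim.

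For the probability bound we use three isolation estimates, in the manner of [6].

If $v$ is $t$-free, then $w_v$ is within $t$ of the value at which the best closures with and without $v$ tie. That value is determined by the other nodes. Hence

$$\Pr(v\text{ is }t\text{-free})=O(t). \tag{5.1}$$

Call $v$ *$\varepsilon$-marginal* if $c_v$ or $d_v$ is within $\varepsilon$ of an end of its range. For any number $a$, the marginal region meets the strip $|c_v-\lambda d_v-a|\le t$ in area at most $4t\varepsilon(1+1/\lambda)$. Hence

$$\Pr(v\text{ is }t\text{-free and }\varepsilon\text{-marginal})=O(t\varepsilon\omega^4). \tag{5.2}$$

On an arc $(u,v)$, a closure shows one of the patterns $00$, $10$, $11$. Suppose that all three occur with slack at most $t_0$. Comparing the best closures of the three patterns confines each of $w_u,w_v$ to an interval of length $2t_0$ determined by the other nodes. The probability that this happens on some arc is thus

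$$O(|E|t_0^2)=O(n^{-0.2}). \tag{5.3}$$

By (5.1)–(5.3) and Markov's inequality, all of the following hold with probability $1-O(\omega^{-4})$.

1. No arc shows three patterns among the closures of slack at most $t_0$.
2. There are at most $nt_1\omega^4\le n^{0.2}$ nodes that are $t_1$-free.
3. No $t_1$-free node is $2t_1$-marginal.
4. At most $nt_1\omega^{-4}/2$ of the $t_1$-free nodes are $\gamma$-marginal.

By 1, two adjacent $t_0$-free nodes show only the patterns $00$ and $11$. So every closure of slack at most $t_0$ is obtained from $S(\lambda)$ by adding or removing whole components of the set of $t_0$-free nodes.

Conversely, any such operation gives a closure. Indeed, an arc meets at most one component, so its new pattern already occurs in some closure. The slack of the result is the sum of $|w(C)|$ over the changed components $C$.

Take as items the components with $|w(C)|\le t_1$, and let $C_0$ be the rest of $S(\lambda)$. This is a cube satisfying (a). All nodes of its items are $t_1$-free, so $M\le n^{0.2}$.

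An alteration as in (b) changes each slack by at most $2Mt_1$. A closure of new slack at most $t_1$ therefore had old slack at most $(2M+1)t_1\le t_0$, and differs from $S(\lambda)$ in whole components. If one of these were not an item, restoring it would gain more than $t_1$. Thus (b) holds. Condition (c) follows from 3.

Finally, if $v_j$ is not $\gamma$-marginal, then $J_j$ has length at least $\gamma-2t_1\ge\gamma/2$, because $\lambda\le2$. By 2 and 4, the number of unusable items is at most $\gamma nt_1\omega^4+nt_1\omega^{-4}/2\le nt_1\omega^{-4}$. □

Now put $L=D\omega$ and $\eta=1/(n\omega^2)$.

**Lemma 8.** *Fix $\lambda\in[\omega^{-4},2]$, and let $\tau$ be uniform on $[0,L]$ and independent of the data. Then*

$$\Pr\big(N_\lambda(L\eta)\ge2\ \text{ and }\ d(S(\lambda))+\tau\text{ is bad}\big)=O(\omega^{-4}).$$

**Proof:** Condition as in Lemma 7, with $M\le n^{0.2}$ and at most $nt_1\omega^{-4}$ unusable items. Put $a_j=|w(C_j)|$ and $\nu=M/t_1\le n^{1.1}$. The $a_j$ are independent and uniform on $[0,t_1]$. For $t\le t_1$, the number $N_\lambda(t)$ counts the sets of items whose $a_j$ sum to at most $t$.

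If $\nu\le n\omega^{-3}$, then $\Pr(N_\lambda(L\eta)\ge2)\le\nu L\eta=O(\omega^{-4})$. So assume $\nu>n\omega^{-3}$. Then at most a fraction $1/\omega$ of the items is unusable. Set

$$m=2\ln n,\qquad t=0.52\,m^2/\nu\le(\ln n)^3/n\le t_1 .$$

*Few closures have small slack.* We have

$$\mathbb EN_\lambda(t)\le\sum_i\binom Mi\frac{(t/t_1)^i}{i!}\le\sum_i\frac{(\nu t)^i}{(i!)^2}\le \exp(2\sqrt{\nu t})\le n^{2.89}.$$

Thus $N_\lambda(t)\le n^{2.9}$, except with probability at most $n^{-0.01}$.

*One of them nearly fills the capacity.* Let $I$ be the set of usable items with $a_j\le m/\nu$. Its size has mean $(1-o(1))m$ and variance at most $m$. The sum $\sum_{j\in I}a_j$ has mean at most $m^2/(2\nu)$ and variance at most $m^3/\nu^2$. By Chebyshev's inequality, with probability $1-O(1/m)$,

$$1.9\ln n\le|I|\le4\ln n,\qquad\sum_{j\in I}a_j\le0.51\,m^2/\nu .$$

Condition further on such values of the $a_j$. Almost surely, the item $C_j$ lies in $S(\lambda)$ exactly when $w(C_j)>0$. These signs are independent fair coins, and they are independent of the demands $d(C_j)$.

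Apply Lemma 6 to the demands of the items in $I$, with $\beta=\gamma/2$, $\Lambda=D/\gamma$ and $\delta=n^{-1.1}$. Since $0.55^{1.9\ln n}\le n^{-1.13}$, we get

$$\pi^2=O\big(\omega^{50}(\ln n)^{-1/2}+n^{-0.02}\big)=O(\omega^{-10}).$$

Let $H=d(S(\lambda))+\tau$. Except with probability $\pi$, changing only items of $I$ gives a closure $S$ with $0\le H-d(S)\le\delta\le1/\nu$. For this closure,

$$\Delta_\lambda(S)+\lambda(H-d(S))\le(0.51\,m^2+2)/\nu\le t .$$

Hence $H$ is good, except with probability $O(\omega^{-4})$. □

**Theorem 2.** *Assume (A1)–(A3), and, given the data, let $H$ be uniform on $[0,d(V)]$. With probability $1-O((\log\log n)^{-1/4})$,*

$$Z_{LP}(H)-Z(H)\le(\ln n)^3/n,$$

*and every run of Algorithm 1 creates at most $n^4$ subproblems.*

**Proof:** Since $d(V)\ge n$, Lemma 5 shows that it suffices to bound the expected Lebesgue measure of the bad capacities by $O(n(\log\omega)^{-1/4})$. A block $B$ is critical on an interval of length $d(B)\le D|B|$. We divide the blocks into three classes.

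*Blocks of more than $\omega$ nodes.* By Theorem 1, they contribute $O(n(\log\omega)^{-1/4})$.

*Other blocks whose ratio is within $\eta$ of the ratio of another block.* Fix nodes $u,v$ and vary only $c_u$. By Lemma 1(iii), $r_u-r_v$ is nondecreasing. Its derivative is at least $1/L$ when $|B(u)|\le\omega$ and $v\notin B(u)$. Therefore

$$\Pr\big(|B(u)|\le\omega,\ v\notin B(u),\ |r_u-r_v|\le\eta\big)\le2\eta L/\sigma .$$

Summing over $u$ and $v$ shows that these blocks contribute $O(n^2\eta L)=O(n/\omega)$.

*The remaining blocks.* Let $B_i$ be such a block, with ratio $\rho$. For every $\lambda\in(\rho,\rho+\eta)$ we have $S(\lambda)=S_{i-1}$ and $\Delta_\lambda(S_i)\le L\eta$. Thus $N_\lambda(L\eta)\ge2$. Moreover, every capacity for which $B_i$ is critical has the form $d(S(\lambda))+\tau$ with $\tau\in[0,L]$.

The intervals $(\rho,\rho+\eta)$ of these blocks are disjoint and lie in $[0,2]$. By Fubini's theorem, the expected measure of their bad capacities is at most

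$$\frac L\eta\int_0^2\Pr\big(N_\lambda(L\eta)\ge2\text{ and }d(S(\lambda))+\tau\text{ is bad}\big)\,d\lambda .$$

Bound the integrand by $1$ for $\lambda<\omega^{-4}$, and by Lemma 8 elsewhere. Since $L/\eta=Dn\omega^3$, the result is $O(n/\omega)$. □

The last two classes used only (A3) and $|E|=O(n)$. So on any graph with $O(n)$ arcs, a large critical block is the only obstacle to a polynomial search, apart from a vanishing expected fraction of the capacities.

## 6. An Example with Exponential Search Trees

By Lemma 4 and Cauchy–Schwarz, a graph satisfying (A1) can be cut into pieces of at most $b$ nodes by deleting $O(nb^{-1/2})$ nodes. We show that graphs with a slightly weaker deletion bound can behave quite differently. The construction is a hierarchical version of the ordered regime in [14].

**Theorem 3.** *For every $\theta\in(1/2,1)$ there are constants $A,D,\sigma$ and arbitrarily large random instances of bounded degree that satisfy (A2), (A3) and the following.*

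*(i) For every $b\ge1$, deleting $O(nb^{\theta-1})$ suitable nodes leaves components of at most $b$ nodes.*

*(ii) With probability at least $0.9$, for all $H\in[n/4,3n/4]$, every B&B algorithm that uses the LP bound and branches on fractional variables creates $2^{\Omega(n^\theta)}$ subproblems.*

**Proof:** Constants in this proof depend only on $\theta$. We take $D=2$ and choose $\sigma\le1/20$ sufficiently small.

*The graph.* Take a complete binary tree of height $K$. Give each vertex $a$ of height $j$ a set $V_a$ of $m_j=\lceil2^{\theta j}\rceil$ *sites*.

Join the sites of $V_a$ by *links*, boundedly many per site, so that every $Y\subseteq V_a$ with $|Y|\le m_j/2$ has at least $10|Y|$ links to $V_a\setminus Y$. Such multigraphs are obtained by repeating the edges of bounded-degree expanders (see [13]). Also link the sites of $V_a$ to distinct sites of the parent of $a$. Each site then has at most three links leaving its own set.

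The nodes of $G$ are the sites, together with a *top* and a *bottom* node for each link. The top node is a predecessor of both ends of the link, and both ends are predecessors of the bottom node. All degrees, and all numbers of ancestors and descendants, are bounded.

Let $G_a$ be the part of $G$ built within the subtree of $a$, and let $G_a^+$ also contain the top and bottom nodes of the links to its parent. At height $j$ both have $\Theta(2^j)$ nodes, so $n=\Theta(2^K)$. Deleting the sites of height at least $j$ removes $O(n2^{j(\theta-1)})$ nodes and leaves components of size $O(2^j)$. This proves (i).

*The data.* Demands are uniform on $[1,1+\sigma]$. Each profit is uniform on an interval of length $\sigma$ centred at $1/2+\sigma/4+o_v$. Here $o_v=-1/4$ for top nodes, $0$ for sites and $1/4$ for bottom nodes.

We work at $\lambda=1/2$. Then $w_v-o_v$ has the same symmetric law for all $v$, and $|w_v-o_v|\le\sigma$.

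*Reduction to rigid closures.* Call a closure *rigid* if

- it contains all or none of each $V_a$,
- it contains a top node exactly when it contains an end of the link, and
- it contains a bottom node exactly when it contains both ends.

We claim that a closure of slack $t$ can be made rigid by changing $O(t)$ nodes, without increasing its slack.

First correct the top and bottom nodes. Each correction gains at least $1/5$. Then change the minority sites in each $V_a$, updating the top and bottom nodes accordingly. Suppose that $y$ sites change in total. At least $10y$ links inside the sets $V_a$ cease to have differing ends, and each gains at least $1/5$. At most $3y$ links between sets are affected, and each loses at most $1/3$. All other changes lose $O(\sigma y)$. The net gain is at least $y/2$, which proves the claim.

*Two separated families of closures.* A rigid closure is described by bits $z_a$ on the tree. Let $\delta_a$ be the best weight of a rigid closure of $G_a$ with $z_a=1$, minus the best weight with $z_a=0$.

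Interchanging the top and bottom nodes and negating the weights preserves the law of $w$. Together with complementation of closures, it changes the sign of $\delta_a$. Thus $\mathbb E\delta_a=0$. One weight influences $\delta_a$ by $O(\sigma)$, so the Efron–Stein inequality gives $\mathbb E\delta_a^2=O(\sigma^22^j)$ at height $j$.

Call $a$ *unstable* if $|\delta_a|>m_j/10$. This has probability $O(\sigma^22^{j(1-2\theta)})$, which is summable over $j$ because $\theta>1/2$. The sets $G_a^+$ with $a$ unstable therefore cover $O(\sigma^2n)$ nodes in expectation. With probability at least $0.9$, they cover at most $n/40$ nodes and also

$$|\delta_{\rm root}|\le n^{\theta/2+1/4}=o(n^\theta).$$

Assume this from now on.

By the usual DP recursion on the tree, the slack of a rigid closure is a sum of nonnegative terms, one per vertex. The term of $a$ is the loss from choosing $z_a$ instead of the best bit, given the bit of its parent and optimal choices below $a$.

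Ignoring the links to the parent, the two choices of $z_a$ differ by $|\delta_a|$. Those links favour agreement with the parent by at least $m_j/5$. So a stable vertex that disagrees with its parent contributes at least $m_j/10$.

A rigid closure agrees with $\emptyset$ or with $V$, according to $z_{\rm root}$, outside the sets $G_a^+$ of the disagreeing vertices. Also $|G_a^+|=O(n^{1-\theta}m_j)$. Hence there is a constant $\kappa>0$ with the following property.

> Every closure of slack at most $\kappa n^\theta$ differs from $\emptyset$ or from $V$ in at most $n/20$ nodes.

Both cases occur with slack $o(n^\theta)$. Indeed, take the best rigid closures $S^0$ and $S^1$ with $z_{\rm root}=0$ and $z_{\rm root}=1$.

*The search tree.* Let $n/4\le H\le3n/4$. A feasible closure either has slack above $\kappa n^\theta$ or has demand at most $n/10$. By (2.4),

$$Z(H)\le f(1/2)+H/2-\kappa n^\theta .$$

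Consider a subproblem of depth $q=O(n^\theta)$. Some closure respects its fixings, because the level closures of an LP solution take both values on any fractional variable.

Add to $S^0$ and $S^1$ all ancestors of the nodes fixed to one, and remove all descendants of the nodes fixed to zero. This changes $O(q)$ nodes and gives two closures that respect the fixings. Their demands lie on opposite sides of $H$. Their convex combination with demand $H$ has profit at least

$$f(1/2)+H/2-o(n^\theta)-O(q).$$

For $q\le\kappa'n^\theta$, with a small constant $\kappa'>0$, this exceeds $Z(H)$. No subproblem of such depth can be fathomed, which proves (ii). □

## 7. Conclusions

We have extended the critical item of CSTP to a critical block for PCKP. On locally bounded graphs that exclude a fixed minor, uniform noise of any constant size leaves most nodes in small blocks. Consequently, for most capacities, the LP bound is within $(\ln n)^3/n$ of the optimum and best-bound B&B creates at most $n^4$ subproblems. Theorem 3 shows that bounded degree and a nearly planar deletion bound do not suffice.

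The results have several limits. Theorem 2 concerns most capacities rather than all of them, and its error term decreases very slowly. It does not cover the depth-first order of [9], or trees that violate (A2). The graphs of Theorem 3 contain expanders, so that theorem does not settle classes in which every subgraph has small separators. Three-dimensional grids are the natural next case.
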